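# Bounding the k-family-wise error rate of Wilcoxon tests without resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing corrections that use only the individual test statistics can be very conservative under strong dependence, and the usual remedy is to learn the dependence by resampling. We show that for Wilcoxon statistics computed from independent samples, the statistics alone suffice to adapt to it at high thresholds. We construct thresholds that control the k-family-wise error rate (k-FWER) in finite samples, uniformly in k, for any number of tests and any dependence between them. Only marginal null hypotheses are assumed. Let τ be the k-th largest null statistic in the data at hand, and let s non-null statistics exceed it. Our squared threshold is at most τ² + (2+O(ε)) log(1+s/k) + O(log(2+τ)), provided this is below a small multiple of the smaller group size. Here ε and the level are fixed. No valid threshold rule, with or without resampling, can lower the constant 2 or remove the last term. For the false discovery proportion we obtain a power guarantee that involves neither the number of tests nor the number of signals. Our constants are explicit but far too large for practical use.

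## 1 Introduction

When many hypotheses are tested on the same data, some test statistics will be large by chance. How large they become depends on how the tests are related to each other, and this is rarely known.

Our running example is gene expression data. The expression of many genes is measured in n independent tissues of two types, and each gene is scored by the Wilcoxon rank sum statistic. One rejects the genes whose score reaches a threshold. The k-FWER is the probability of k or more false rejections [12], and the false discovery proportion (FDP) is the fraction of rejections that are false.

De Bie and Shawe-Taylor [5] sought thresholds that bound the k-FWER uniformly in k, need essentially no assumptions, and remain powerful under every dependence structure. They calibrate their thresholds by permuting the tissue labels. This requires the null genes to be *jointly* independent of the label, an assumption that fails if genes are correlated differently in the two tissue types. They also give no theorem on power.

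In this paper we pursue the same goal without resampling. Our benchmark is a statistician who is told which genes are null. To make fewer than k false rejections, that statistician must use a threshold above $\tau_k$, the k-th largest null score in the observed data. Let $s_k$ non-null genes score above $\tau_k$, and let $n_0$ be the size of the smaller group. For a level $p$ and $\varepsilon\in(0,1/2]$, we construct thresholds $\sigma(X,k)$ from the scores alone. They bound the k-FWER by $p$ uniformly in k, and on every data set they satisfy

$$\sigma(X,k)^2\le\tau_k^2+(2+O(\varepsilon))\log(1+s_k/k)+O_{\varepsilon,p}(\log(2+\tau_k)),\tag{1}$$

provided the right-hand side is at most $\varepsilon^2n_0/3$. The number of genes appears nowhere. In this range, if $\tau_k\to\infty$ and $\log(1+s_k/k)=o(\tau_k)$, our threshold exceeds the benchmark by $o(1)$ standard deviations. We prove that the form of (1) is optimal, and we derive a corresponding result for the FDP.

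These results follow from a thinning law (Theorem 1). For $1\ll v<u\ll\sqrt{n_0}$, the *expected* number of null scores falls by about $e^{-(u^2-v^2)/2}$ between the levels $v$ and $u$. Under strong dependence the actual counts can be far from their expectations. We prove that with high probability they nevertheless fall at least this fast, to first order in the exponent. A group of high scores that does not thin out at this rate must therefore consist mostly of non-null genes.

## 2 Pattern functions and marginal null hypotheses

The data $X=(X_1,\dots,X_n)$ consist of independent tissues, which need not be identically distributed. As in [5], each gene $\alpha$ in a finite set $A$ has a pattern function $\pi_\alpha(X)$, here nonnegative. We write $\bar A$ for the unknown set of non-null genes and $A_0=A\setminus\bar A$. The numbers of rejections, false rejections and true rejections at threshold $t$ are

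$$R(t)=\#\{\alpha\in A:\pi_\alpha\ge t\},\qquad V(t)=\#\{\alpha\in A_0:\pi_\alpha\ge t\},\qquad S(t)=R(t)-V(t).$$

Thresholds $\sigma(X,k)$ bound the k-FWER uniformly at level $p\in(0,1)$ if

$$P\big(\exists k\ge1:\ V(\sigma(X,k))\ge k\big)\le p.\tag{2}$$

Our conditions concern one null gene at a time. Nothing is assumed about the non-null genes or about the dependence between genes.

**Definition 1.** *The patterns are $b$-regular if there are constants $b_i\in(0,b]$ with $\sum_ib_i^2\le3$ such that every $\alpha\in A_0$ satisfies the following.*

- *(R1) For each $i$ there is a measurable function $\pi^i_\alpha$, not depending on $X_i$, with $|\pi_\alpha-\pi_\alpha^i|\le b_i$.*
- *(R2) $P(\pi_\alpha\ge t)\le2e^{-t^2/2}$ for all $t\ge0$.*
- *(R3) The quantity $w_\alpha=(\sum_i(\pi_\alpha-\pi^i_\alpha)^2)^{1/2}$ satisfies $P(w_\alpha>1+x)\le4e^{-x^2/(8b^2)}$ for all $x\ge0$.*

For example, suppose that replacing $X_i$ changes a statistic $z_\alpha$ by at most $c_i$, where $\sum_ic_i^2\le4$, and that $Ez_\alpha=0$ for null genes. Then $\pi_\alpha=|z_\alpha|$ is regular with $b_i=c_i/2$. Take for $\pi^i_\alpha$ the absolute midrange of $z_\alpha$ over $X_i$, assumed measurable. Then $w_\alpha\le1$, and (R2) is the bounded differences inequality [3].

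For the Wilcoxon statistic this argument would lose a factor 3 in the variance. Condition (R3) avoids that loss. Let $\xi_1,\dots,\xi_{n_1}$ and $\zeta_1,\dots,\zeta_{n_2}$ be the expression levels of gene $\alpha$ in the two groups. Put $n_0=\min(n_1,n_2)$ and

$$z_\alpha=\frac1\nu\sum_{i,l}\operatorname{sgn}(\xi_i-\zeta_l),\qquad \nu^2=\frac{n_1n_2(n+1)}3,\qquad\pi_\alpha=|z_\alpha|.$$

Call the gene null if its $n$ expression levels have the same marginal distribution. Ties are allowed.

**Lemma 1.** *The Wilcoxon patterns are $b$-regular with $b=\sqrt{3/n_0}$. Moreover $\pi_\alpha<3/b$ for every gene.*

*Proof.* The last claim follows from $|z_\alpha|\le n_1n_2/\nu<\sqrt{3n_0}$.

Define $\pi^i_\alpha$ by deleting the terms that involve tissue $i$. Then (R1) holds with $b_i=n_2/\nu$ in the first group and $b_i=n_1/\nu$ in the second. These constants are at most $b$, and $\sum_ib_i^2=3n/(n+1)$.

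Without ties, the null generating function of the Mann–Whitney count is a normalised Gaussian binomial coefficient. With $\psi(x)=\log(\sinh x/x)$, this gives for $\lambda>0$

$$\log Ee^{\lambda\nu z_\alpha}=\sum_{j=1}^{n_1}\big[\psi((n_2+j)\lambda)-\psi(j\lambda)\big]\le\frac{\lambda^2}6\sum_{j=1}^{n_1}\big[(n_2+j)^2-j^2\big]=\frac{\lambda^2\nu^2}2,$$

because $\psi'(x)=\coth x-1/x\le x/3$. The same holds for $-\lambda$ by symmetry. With ties, $z_\alpha$ is the conditional expectation of the statistic with ties broken at random, so Jensen's inequality preserves the bound. Chernoff's bound gives (R2).

Finally, let $H_1(x)=n_1^{-1}\sum_i\operatorname{sgn}(x-\xi_i)$, define $H_2$ likewise from the $\zeta_l$, and put $\Delta=\sup|H_1-H_2|$. In the first group, $|\pi_\alpha-\pi^i_\alpha|\le b_i|H_2(\xi_i)|$. The mean square of the numbers $H_1(\xi_i)$ is below $1/3$ without ties, and ties only reduce it. So the root mean square of the $H_2(\xi_i)$ is at most $3^{-1/2}+\Delta$. The second group is symmetric, whence $w_\alpha\le1+\sqrt3\Delta$.

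Now $\Delta\le2(D_1+D_2)$, where $D_j$ is the uniform distance between the empirical distribution function of group $j$ and the common true one. The Dvoretzky–Kiefer–Wolfowitz inequality $P(D_j>y)\le2e^{-2n_jy^2}$ [13] gives $P(w_\alpha>1+x)\le4e^{-n_0x^2/24}$. This is (R3). ∎

## 3 Stable selection of a null gene

A randomised rule that is insensitive to each single tissue cannot reliably select a strong null gene. We need a version of this principle in which the rule is insensitive only on a given event.

For bounded $f\ge0$ write $\operatorname{Ent}(f)=E[f\log f]-Ef\log Ef$. Let $E_i$ and $\operatorname{Ent}_i$ act on $X_i$ alone. Put $d(x,y)=x\log(x/y)-x+y$, with $d(0,y)=y$ and $d(x,0)=\infty$ for $x>0$. We use three standard facts [3, Chapter 4].

- (E1) $\operatorname{Ent}(f)\le\sum_iE\operatorname{Ent}_i(f)$.
- (E2) $E[fF]\le\operatorname{Ent}(f)$ whenever $Ee^F\le1$.
- (E3) $\operatorname{Ent}(f)\le E\,d(f,c)$ for every constant $c\ge0$, with equality at $c=Ef$.

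**Lemma 2.** *For $x\ge0$ and $y>0$ we have $d(x^2,y^2)\le2(x-y)^2\max(1,x/y)$. If a random variable $\chi\ge0$ takes values in an interval of length $\ell$, then $\operatorname{Ent}(\chi^2)\le\ell^2$.*

*Proof.* We have $d(x^2,y^2)=4y^2\int_1^{x/y}t\log t\,dt$. If $x\ge y$, use $t\log t\le(x/y)(t-1)$. Otherwise use $-t\log t\le1-t$. For the second claim, take the interval inside $[0,\infty)$, let $y$ be its midpoint, and apply (E3) with $c=y^2$. Then $\chi/y\le2$ and $|\chi-y|\le\ell/2$. ∎

**Lemma 3.** *Let $q(X)$ be a probability vector on $A_0$, and for each $i$ let $q^i$ be one that does not depend on $X_i$. Let $F_\alpha$ be bounded, with $Ee^{F_\alpha}\le1$. Suppose that, for a constant $G>0$,*

$$\sum_\alpha q_\alpha F_\alpha-\sum_i\mathrm{KL}(q\,\|\,q^i)\ge G\quad\text{on an event }\mathcal E.\tag{3}$$

*Let $b_i$ and $b$ be as in Definition 1. Suppose that $h(X)$ satisfies $\{h>0\}\subseteq\mathcal E$ and $|h-h^i|\le b_i$, where $h^i$ does not depend on $X_i$. Then for every integer $j\ge1$,*

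$$P\big(h\ge j(6/\sqrt G+2b)\big)\le3^{-j}P(\mathcal E).$$

*Proof.* Let $\chi(X)\in[0,1]$ vanish outside $\mathcal E$. Since $q$ and $q^i$ sum to one,

$$\sum_\alpha d\big(\chi^2q_\alpha,\,(E_i\chi^2)q^i_\alpha\big)=\chi^2\,\mathrm{KL}(q\,\|\,q^i)+d(\chi^2,E_i\chi^2),$$

with the convention $0\cdot\infty=0$. Apply (E2), (E1) and (E3), in this order, to $\chi^2q_\alpha$, and sum over $\alpha$. We obtain

$$E\Big[\chi^2\sum_\alpha q_\alpha F_\alpha\Big]\le\sum_iE\big[\chi^2\,\mathrm{KL}(q\,\|\,q^i)\big]+\sum_iE\operatorname{Ent}_i(\chi^2).$$

By (3), therefore,

$$G\,E\chi^2\le\sum_iE\operatorname{Ent}_i(\chi^2).\tag{4}$$

Now put $r=6/\sqrt G$, fix $x\ge0$, and take $\chi=\min\{1,(h-x-2b)_+/r\}$. As $X_i$ varies, $\chi$ stays in an interval of length $2b_i/r$. It vanishes for all values of $X_i$ unless $h^i+b_i>x+2b$, and in that case $h>x$. Lemma 2 gives $\operatorname{Ent}_i(\chi^2)\le4b_i^2r^{-2}\,\mathbf 1\{h>x\}$. So (4) yields

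$$P(h\ge x+r+2b)\le\frac{12}{Gr^2}P(h>x)=\frac13P(h>x).$$

Iterating from $x=0$ proves the lemma. ∎

## 4 Thinning of the null genes

We first show that, when the null genes fail to thin out, a selection rule satisfying (3) exists. It chooses a gene with probability roughly proportional to $e^{\theta\pi_\alpha^2/2}$, for some $\theta<1$. Genes below a given level receive weight exactly zero, so their number plays no role.

**Lemma 4.** *Let the patterns be $b$-regular. Fix $1\le v'<u'\le u$, $\eta\in(0,1/2)$ and an integer $k\ge1$. Define*

$$\theta=(1-2\eta)e^{-5ub},\qquad M=\frac{\eta^2}{12u^2}\Big(e^{\theta(u'^2-v'^2)/4}-1\Big)^2,$$

$$\mathcal E_k=\{V(u')\ge k,\ V(v'-2b)\le Mk\}.$$

*Then there are $q$, $q^i$ and $F_\alpha$ as in Lemma 3 for which the left-hand side of (3) is at least $\eta v'^2/2-\log(6+u^2)$ on $\mathcal E_k$.*

*Proof.* All sums over $\alpha$ run over $A_0$. Put

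$$m_\alpha=\max\Big\{\min(\pi_\alpha,u),\ \frac{(w_\alpha-1)_+}{\sqrt8\,b}\Big\},\qquad F_\alpha=\frac{m_\alpha^2}2-\log(6+u^2).$$

Integrating the tail bound (R2) gives $Ee^{\min(\pi_\alpha,u)^2/2}\le1+u^2$. Integrating (R3) gives $Ee^{(w_\alpha-1)_+^2/(16b^2)}\le5$. Hence $Ee^{F_\alpha}\le1$. Also $F_\alpha$ is bounded, since $w_\alpha\le\sqrt3$.

Let $y(t)$ be the point of $[v',u']$ nearest to $t$, and let $\phi(t)=e^{\theta(y(t)^2-v'^2)/4}-1$. Define

$$f_\alpha=\phi(\pi_\alpha),\qquad g_{\alpha i}=\phi(\pi^i_\alpha)+a_i\mathbf 1\{\pi^i_\alpha>v'-b\},\qquad a_i=\theta ub_i/2.$$

Let $D=\sum_\alpha f_\alpha^2$ and $D^i=\sum_\alpha g_{\alpha i}^2$. Set $q_\alpha=f_\alpha^2/D$ and $q^i_\alpha=g^2_{\alpha i}/D^i$, using the uniform vector when a denominator vanishes. From now on we work on $\mathcal E_k$, where $D\ge k\phi(u')^2>0$.

Write $\bar y_\alpha=\min(y(\pi_\alpha)+b,u)$. The definition of $\phi$ gives

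$$\big|\log(1+f_\alpha)-\log(1+\phi(\pi^i_\alpha))\big|\le\tfrac\theta2\,\bar y_\alpha|\pi_\alpha-\pi^i_\alpha|\le a_i\le ub/2.\tag{5}$$

If $f_\alpha>0$, then $\pi^i_\alpha>v'-b$, and so

$$f_\alpha\le e^{a_i}\big(\phi(\pi^i_\alpha)+1-e^{-a_i}\big)\le e^{ub/2}g_{\alpha i}.\tag{6}$$

If $\pi_\alpha<v'-2b$, then $f_\alpha=g_{\alpha i}=0$. For the other genes we use (5) and $|e^x-1|\le|x|e^{|x|}$. Together these give

$$|f_\alpha-g_{\alpha i}|\le\tfrac\theta2e^{ub/2}\Big(f_\alpha\bar y_\alpha|\pi_\alpha-\pi^i_\alpha|+2ub_i\mathbf 1\{\pi_\alpha\ge v'-2b\}\Big).\tag{7}$$

By $\log(D^i/D)\le D^i/D-1$, Lemma 2 and (6),

$$\mathrm{KL}(q\,\|\,q^i)\le\frac1D\sum_\alpha d(f_\alpha^2,g_{\alpha i}^2)\le\frac{2e^{ub/2}}D\sum_\alpha(f_\alpha-g_{\alpha i})^2.$$

Sum over $i$, insert (7), and apply Minkowski's inequality over the pairs $(\alpha,i)$:

$$\Big(2\sum_i\mathrm{KL}(q\,\|\,q^i)\Big)^{1/2}\le\theta e^{3ub/4}\Bigg[\Big(\sum_\alpha q_\alpha\bar y_\alpha^2w_\alpha^2\Big)^{1/2}+\Big(\frac{12u^2V(v'-2b)}D\Big)^{1/2}\Bigg].\tag{8}$$

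By the choice of $M$, the second term in the bracket is at most $\eta$. For the first term, note that $q_\alpha>0$ implies $\pi_\alpha>v'$, so that $m_\alpha\ge y(\pi_\alpha)\ge v'\ge1$. For such genes,

$$\bar y_\alpha w_\alpha\le\bar y_\alpha+u(w_\alpha-1)_+\le m_\alpha+b+\sqrt8\,ub\,m_\alpha\le e^{4ub}m_\alpha.$$

Put $\bar m^2=\sum_\alpha q_\alpha m_\alpha^2\ge v'^2$. The right-hand side of (8) is then at most $(1-2\eta)\bar m+\eta\le(1-\eta)\bar m$. So the left-hand side of (3) is at least

$$\tfrac12\big(1-(1-\eta)^2\big)\bar m^2-\log(6+u^2)\ge\tfrac12\eta v'^2-\log(6+u^2).\qquad∎$$

We can now prove the thinning law.

**Theorem 1.** *Let the tissues be independent and the patterns $b$-regular. Fix $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$ and $0\le v\le u\le3/b$. With probability at least $1-\delta$,*

$$V(u)\le V(v)\exp\Big(-(1-\varepsilon)e^{-5ub}\,\frac{u^2-v^2}2+\frac{125}{\varepsilon^2}\log\frac{2+u}{\varepsilon\delta}\Big).$$

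*Proof.* Write $\Gamma=(1-\varepsilon)e^{-5ub}(u^2-v^2)/2$ and $L=\log\frac{2+u}{\varepsilon\delta}>1$. Since $V(u)\le V(v)$, we may assume $\Gamma>125L/\varepsilon^2$. Put $\eta=\varepsilon/3$. Then $\eta^2u^2>27L$, because $u^2\ge2\Gamma$. Define $\theta$ as in Lemma 4, and let

$$v_0=\sqrt{v^2+\eta(u^2-v^2)},\qquad j=\lceil2L\rceil,\qquad a=j\Big(\frac{12}{\eta u}+2b\Big),$$

$$u'=u-a,\qquad v'=v_0+a+2b.$$

We first check that Lemma 4 applies. From $j\le3L$ and $ub\le3$ we get

$$u(a+b)\le108L/\varepsilon+21L\le120L/\varepsilon.$$

Also $\theta(u^2-v_0^2)/2\ge\Gamma$, since $(1-2\eta)(1-\eta)\ge1-\varepsilon$. Therefore

$$\tfrac\theta2(u+v_0)(u'-v')\ge\Gamma-2u(a+b)\ge\Gamma-240L/\varepsilon>2.$$

This shows that $u'>v'$. As $u'+v'\ge u+v_0$, it also gives

$$T:=\tfrac\theta2(u'^2-v'^2)\ge\Gamma-240L/\varepsilon>2.\tag{9}$$

Moreover $v'^2\ge\eta u^2>1$, and

$$\eta v'^2/2-\log(6+u^2)\ge\eta^2u^2/2-2L\ge\eta^2u^2/4.$$

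By Lemma 4, condition (3) thus holds on each $\mathcal E_k$ with $G=\eta^2u^2/4$. For this $G$ we have $a=j(6/\sqrt G+2b)$.

Let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be the ordered null patterns. For $k\le|A_0|$ define

$$h=\min\big\{\pi_{(k)}-u',\ v'-2b-\pi_{(\lfloor Mk\rfloor+1)}\big\},$$

omitting the second entry if its index exceeds $|A_0|$. Define $h^i$ in the same way from the $\pi^i_\alpha$. Order statistics are 1-Lipschitz in the maximum norm, so $|h-h^i|\le b_i$. Clearly $\{h>0\}\subseteq\mathcal E_k$. If $V(u)\ge k$ and $V(v_0)\le Mk$, then $h\ge a$. Lemma 3 now gives

$$P\big(V(u)\ge k,\ V(v_0)\le Mk\big)\le3^{-j}P(\mathcal E_k).\tag{10}$$

Suppose that $V(u)>2V(v)/M$. Then the event in (10) occurs for the power of two $k$ with $k\le V(u)<2k$. On the other hand, $\mathcal E_k$ implies $k\le V(u')\le Mk$, and $M\le e^{u^2/2}$. So any outcome lies in $\mathcal E_k$ for at most $1+u^2$ powers of two. Summing (10) over the powers of two yields

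$$P\big(V(u)>2V(v)/M\big)\le(1+u^2)e^{-2L}\le\delta.$$

Finally, (9) gives $e^{T/2}-1\ge e^{T/2}/2$, so that

$$2/M\le864(u/\varepsilon)^2e^{-T}\le e^{9L-T}\le e^{-\Gamma+125L/\varepsilon^2}.\qquad∎$$

## 5 A uniform bound on the k-FWER

The count $V(v)$ is unknown, but it is at most the observed count $R(v)$. Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2]$. For integers $1\le j\le9/b^2$ define

$$B(j)=\min_{l\in\{0,\dots,j-1\}}R(\sqrt l)\,\exp\Big(-(1-\varepsilon)e^{-5b\sqrt j}\,\frac{j-l}2+\frac{500}{\varepsilon^2}\log\frac j{\varepsilon p}\Big).$$

Our thresholds are

$$\sigma(X,k)=\min\{\sqrt j:B(j)<k\},\qquad\min\emptyset=\infty.$$

They use the data only through the list of values $\pi_\alpha(X)$.

**Theorem 2.** *Let the tissues be independent and the patterns $b$-regular. With probability at least $1-p$, $V(\sqrt j)\le B(j)$ for all $1\le j\le9/b^2$. In particular the thresholds $\sigma(X,k)$ satisfy (2).*

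*Proof.* Apply Theorem 1 to each pair $l<j$, with $v=\sqrt l$, $u=\sqrt j$ and $\delta=p/(j^2(j+1))$. These failure probabilities sum to at most $p$. It remains to use $V\le R$ and

$$\frac{2+u}{\varepsilon\delta}\le\frac{6j^4}{\varepsilon p}\le\Big(\frac j{\varepsilon p}\Big)^4.\qquad∎$$

To describe the size of these thresholds, take any $\beta\in(0,3]$. This parameter enters only the analysis. With $C=2\cdot10^4$, put

$$\kappa=\frac{2e^{5\beta}}{1-\varepsilon},\qquad\Psi(\tau,\lambda)=\tau^2+\kappa\lambda+\frac{C\kappa}{\varepsilon^2}\log\frac{2+\tau+\lambda}{\varepsilon p}.$$

**Lemma 5.** *Let $\tau,\lambda\ge0$ and $\Psi(\tau,\lambda)\le\beta^2/b^2$. On every data set, $j=\lfloor\Psi(\tau,\lambda)\rfloor$ satisfies*

$$B(j)\le e^{-\lambda}\,\#\{\alpha\in A:\pi_\alpha>\tau\}.$$

*Proof.* Put $Y=(2+\tau+\lambda)/(\varepsilon p)\ge4$ and $l=\lfloor\tau^2\rfloor+1<j$. Then $R(\sqrt l)\le\#\{\alpha:\pi_\alpha>\tau\}$. Since $b\sqrt j\le\beta$,

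$$(1-\varepsilon)e^{-5b\sqrt j}\,\frac{j-l}2\ge\frac{j-l}\kappa\ge\lambda+\frac C{\varepsilon^2}\log Y-1.$$

Also $j\le2C\kappa Y^3$ and $2C\kappa\le8Ce^{15}\le4^{20}$. Hence $j/(\varepsilon p)\le Y^{24}$, and the positive term in the exponent of $B(j)$ is at most $12000\,\varepsilon^{-2}\log Y$. The whole exponent is therefore at most $-\lambda$. ∎

Let $\tau_k$ be the k-th largest null pattern, with $\tau_k=0$ if $|A_0|<k$. Let $s_k=\#\{\alpha\in\bar A:\pi_\alpha>\tau_k\}$.

**Theorem 3.** *Put $x_k=\Psi(\tau_k,\log(1+s_k/k))$. On every data set, and for every $k$ with $x_k\le\beta^2/b^2$,*

$$\sigma(X,k)^2\le x_k.$$

*For Wilcoxon patterns and $\beta=3$, every gene with $\pi_\alpha^2\ge x_k$ is rejected at threshold $\sigma(X,k)$, with no restriction on $x_k$.*

*Proof.* At most $k-1+s_k$ genes exceed $\tau_k$. Lemma 5 gives

$$B(\lfloor x_k\rfloor)\le\frac{k(k-1+s_k)}{k+s_k}<k.$$

For the second claim, if $x_k>9/b^2$ then no gene has $\pi_\alpha^2\ge x_k$, by Lemma 1. ∎

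Inequality (1) follows by taking $\beta=\varepsilon$, so that $\kappa=2+O(\varepsilon)$. Indeed $\log(2+\tau+\lambda)\le\log(2+\tau)+\log(1+\lambda)$, and any fixed multiple of $\log(1+\lambda)$ is at most $\varepsilon\lambda+O(1)$.

*Remark 1.* Let $t$ be any competing threshold, found by permutation, by a step-down method, or from knowledge of the true distribution. Whenever it makes fewer than $k$ false rejections, $t\ge\tau_k$. For Wilcoxon patterns, fixed $\varepsilon$ and $p$, and $t\ge2$, we then reject every gene above

$$t+O\Big(\frac{\log t+\log(1+|\bar A|/k)}t\Big).$$

## 6 The false discovery proportion

For the FDP, the tolerated number of errors grows with the number of discoveries. This removes the dependence on the number of non-null genes. Fix $\gamma\in(0,1)$ and reject at the threshold

$$\sigma_\gamma=\min\{\sqrt j:B(j)\le\gamma R(\sqrt j)\}.$$

Write $\mathrm{FDP}(t)=V(t)/\max(R(t),1)$.

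**Theorem 4.** *Under the assumptions of Theorem 2, $P(\mathrm{FDP}(\sigma_\gamma)>\gamma)\le p$. Moreover, let $\rho\in(0,1)$, and let $t\ge0$ be any threshold, possibly depending on the data and on $\bar A$. Put $x=\Psi(t,\log\frac2{\gamma\rho})$. On every data set with $\mathrm{FDP}(t)\le1/2$ and $x\le\beta^2/b^2$,*

$$S(\sigma_\gamma)\ge S(\sqrt x)-\rho|\bar A|.$$

*For Wilcoxon patterns and $\beta=3$ the restriction on $x$ can be dropped.*

*Proof.* The first claim follows from Theorem 2. For the second, $\mathrm{FDP}(t)\le1/2$ implies $R(t)\le2|\bar A|$. By Lemma 5, $j=\lfloor x\rfloor$ satisfies $B(j)\le\gamma\rho|\bar A|$.

If $S(\sqrt x)<\rho|\bar A|$ there is nothing to prove. Otherwise $R(\sqrt j)\ge\rho|\bar A|$, so $B(j)\le\gamma R(\sqrt j)$ and $\sigma_\gamma\le\sqrt x$. For Wilcoxon patterns, $x>9/b^2$ implies $S(\sqrt x)=0$. ∎

Thus our procedure asymptotically matches the power of any fixed high threshold. In this comparison the competitor gets no credit on data sets where most of its rejections are false.

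**Corollary 1.** *Consider a sequence of Wilcoxon problems with independent tissues, $n_0\to\infty$ and $\bar A\ne\emptyset$. The number of genes and their dependence are arbitrary. Suppose that the variances of the non-null $z_\alpha$ are uniformly bounded away from zero. Fix $p$, $\gamma$ and $\varepsilon$. For any deterministic thresholds $t\to\infty$, which may depend on the true distribution,*

$$E\,\frac{S(\sigma_\gamma)}{|\bar A|}\ge E\Big[\frac{S(t)}{|\bar A|}\,\mathbf 1\{\mathrm{FDP}(t)\le\tfrac12\}\Big]-o(1).$$

*Proof.* Use Theorem 4 with $\beta=3$ and $\rho=1/t$. Then $\sqrt x-t=O(\log t/t)\to0$. The loss in power is at most

$$1/t+\max_{\alpha\in\bar A}P(t\le|z_\alpha|<\sqrt x).$$

By the Hoeffding decomposition, $z_\alpha-Ez_\alpha$ is a sum of independent centred terms bounded by $2b\to0$, plus an uncorrelated remainder of variance at most $n_1n_2/\nu^2\to0$. The Berry–Esseen theorem makes the standardised $z_\alpha$ asymptotically normal, uniformly in $\alpha\in\bar A$. Since the variances are bounded below, intervals of vanishing length have uniformly vanishing probability. ∎

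## 7 Optimality of the bound

Both correction terms in (1) are necessary. This holds even for rules that inspect the full data, and that need to be valid only when all tissues have the same joint distribution.

**Theorem 5.** *Fix $p,\rho\in(0,1)$. For all sufficiently large $T$, and then all sufficiently large $n_1=n_2$, the following holds for Wilcoxon patterns. Let $\tilde\sigma(X,k)$ be any thresholds, defined for every number of genes, that satisfy (2) whenever the tissues are i.i.d.*

*(a) For each $k$ there is a distribution under which, with probability at least $1-p-\rho$,*

$$\tau_k\in[T/2,2T],\qquad\log(1+s_k/k)\ge T^2/4,\qquad\tilde\sigma(X,k)^2\ge\tau_k^2+(2-\rho)\log(1+s_k/k).$$

*(b) There is a distribution under which, with probability at least $1-p-\rho$, some $k$ satisfies*

$$\tau_k\in[T/2,2T],\qquad s_k<2k,\qquad\tilde\sigma(X,k)^2\ge\tau_k^2+\tfrac12\log T.$$

*Proof.* Both constructions use independent genes with standard normal expression levels, together with exact copies of these genes. Some genes, with their copies, are *marked*.

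Initially the tissues are i.i.d. By (2), with probability at least $1-p$ and simultaneously for all $k$, $\tilde\sigma(X,k)$ exceeds the score of every gene that has $k$ copies. We then shift the marked genes in the first group by an amount small enough to change the law of $X$ by at most $\rho/2$ in total variation. They now form $\bar A$.

It therefore suffices to exhibit the required configuration of scores, with probability at least $1-\rho/2$, before the shift. For fixed $T$ there are finitely many distinct genes. Their scores converge to independent $|N(0,1)|$ variables as $n\to\infty$. We may thus calculate in this limit, and then let $T\to\infty$.

(a) Take $\lceil e^{T^2/2}\rceil$ unmarked and $\lceil e^{T^2}\rceil$ marked genes, with $k$ copies of each. Let $Z$ be the largest marked score. Normal tail estimates and binomial concentration give, in probability,

$$\tau_k^2/T^2\to1,\qquad Z^2/T^2\to2,\qquad\log(1+s_k/k)/T^2\to1/2.$$

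Since $\tilde\sigma(X,k)>Z$, the claim follows.

(b) Take blocks $l=1,\dots,\lfloor T^{2/3}\rfloor$. Block $l$ has $2\lceil e^{(T^2+lT)/2}\rceil$ distinct genes, half of them marked. Each has $k_l$ copies, where $k_l$ exceeds the total size, copies included, of all blocks with larger index.

With probability $1-O(e^{-T/6})$, the two largest squared scores among the distinct genes of block $l$ lie within $T/3$ of $T^2+lT$. So with probability tending to one this holds in every block.

Call a block good if its best gene is marked, its second best is unmarked, and the ratio of their two-sided normal p-values is at most $T^{-1/2}$. This ratio is uniform on $(0,1)$ and independent of which genes come first and second. Each block is therefore good with probability at least $T^{-1/2}/4$. The blocks are independent, so with probability tending to one some block $l$ is good.

Let $Z_1>Z_2$ be its two best scores. Since $Z_1/Z_2\to1$, Mills' ratio gives $Z_1^2-Z_2^2\ge\log T-o(1)$. Take $k=k_l$. The blocks with smaller index lie entirely below $Z_2$, and those with larger index contain fewer than $k$ genes in total. Hence $\tau_k=Z_2$ and $s_k<2k$, whereas $\tilde\sigma(X,k)>Z_1$. ∎

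*Remark 2.* Theorem 5 identifies the best guarantee that can be given in terms of $\tau_k$ and $s_k/k$, up to the coefficient of $\log\tau_k$. Its examples use very weak non-null genes. On particular problems where $\log(s_k/k)$ is comparable with $\tau_k^2$, other rules may do better than ours.

## 8 Discussion

Earlier methods for arbitrary dependence fall mainly into three groups. The first uses only p-values, as in Lehmann and Romano [12] and Benjamini and Yekutieli [1]. These methods need only marginal null hypotheses, but for any fixed rank their critical values tend to zero as genes are added. In contrast, adding copies of null genes leaves the bound of Theorem 3 for $k=1$ unchanged. The sharpness results in [12] do not contradict this. They concern monotone rules and arbitrary joint laws of p-values, whereas our rule is not monotone and exploits the independence of the tissues.

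The second group consists of permutation methods. These include Westfall and Young [18] and the uniform bounds of Meinshausen [14], De Bie and Shawe-Taylor [5], Hemerik, Solari and Goeman [9], and Blanchard, Neuvial and Roquain [2]. They adapt to dependence, but rest on joint invariance of the null genes, without which error control can fail [10]. Meinshausen, Maathuis and Bühlmann [15] proved that the Westfall–Young threshold approaches the oracle quantile under sparsity and block independence. Their conclusion is on a finer scale than ours. Ours holds for every dependence structure, covers all $k$ and the FDP, and compares with the realised null scores.

The third group consists of bootstrap methods [17], which handle marginal hypotheses. Their error control is approximate, and the high-dimensional guarantees restrict the number of tests in terms of $n$ [4, 6]. We know of no earlier procedure that combines finite-sample validity under marginal hypotheses with a bound such as (1) for an unrestricted number of tests.

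The work closest in form to our bound $B$ is the conditionalisation of Ellis, Pecanka and Goeman [7] and Zhao, Small and Su [19]. They discard p-values above a cut-off $\lambda$, and correct for the number retained divided by $\lambda$. Their aim is to gain power when null p-values are conservative. They prove validity under independence and under certain restricted forms of dependence. Theorem 1 shows that, for regular patterns and with the stated losses, such a correction is valid under every dependence. Theorem 3 shows that optimising the cut-off makes it adapt to that dependence. The shell bounds of Langford and McAllester [11] and the zoom correction of Zrnic and Fithian [20] also use the observed scores to reduce a multiplicity penalty. They do so by discounting candidates whose true performance is poor.

The proof also borrows from earlier work. Taking $\chi=1$ in the proof of Lemma 3 gives the bound on selection bias through leave-one-out stability, as in Raginsky et al. [16] and Feldman and Steinke [8]. The iteration of ramp functions is a standard route from a Poincaré-type inequality to exponential tails [3]. The additional steps here are the localisation to an event and the selection rule of Lemma 4, which together remove the number of genes.

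The main limitation is numerical. We have not optimised the constants, and at the sample sizes of typical microarray studies our thresholds give no useful rejections. For this reason we report no experiments. Also, the comparison with the benchmark becomes sharp only as $\tau_k\to\infty$.

## 9 Conclusions

For Wilcoxon statistics and other regular patterns on independent tissues, the null scores thin out at nearly the Gaussian rate at levels well below $1/b$, whatever the dependence between the genes. This gives finite-sample bounds on the k-FWER, uniform in $k$, and on the FDP. The bounds need neither resampling nor joint exchangeability, and they do not involve the number of genes. For Wilcoxon statistics the resulting inequality (1) is optimal in the sense of Theorem 5. It remains open whether the constants can be reduced enough to compete with permutation methods at moderate sample sizes.
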